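# A sequential particle method of almost linear cost for definable static models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Particle methods for static models locate the posterior distribution with subsamples, so that the complete sample need only be read a few times. We show that this strategy does not require asymptotic normality, identifiability, or even a continuous likelihood. We consider $N$ independent observations from a well-specified model of fixed dimension. The model and the prior are definable in an o-minimal structure, and satisfy a logarithmic moment condition and a polynomial prior mass condition. For each $\varepsilon\in(0,1]$, a single black-box algorithm uses $N^{1+3\varepsilon+o(1)}$ single-observation likelihood evaluations and real arithmetic operations. As $N\to\infty$, it consistently samples every fractional posterior and estimates its normalizing constant. It does the same for the ordinary posterior when the true parameter is drawn from the prior, and at any fixed true parameter that satisfies a condition excluding overfitting. That condition holds throughout univariate Gaussian mixture models with compact parameter range, even with surplus components. Some restriction of this kind is necessary: there are definable models whose ordinary posterior costs every black-box algorithm an arbitrarily high power of $N$.

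**Key words:** Computational complexity, Fractional posteriors, Importance sub-sampling, Mixture models, O-minimal structures, Particle methods, Singular models.

## 1 Introduction

Chopin (2002) proposed to reach a posterior distribution through subsamples of geometrically increasing size, moving the particles with a proposal learned from the particles themselves. His aim was a black box: the user supplies a likelihood routine, and the algorithm reads the complete sample as seldom as possible. The supporting theorem assumes a smooth likelihood with a well-separated maximum and a positive definite information matrix. The Gaussian proposal is motivated by the same assumptions. They fail for mixtures with surplus components, for neural networks, and for models with thresholds or parameter-dependent support. The posterior may then lie along thin curved sets, which can cross and branch.

Later guarantees also depend on the shape of the target. Belloni and Chernozhukov (2009) and Cornish et al. (2019) rely on asymptotic normality. Finite-sample bounds for sequential Monte Carlo assume global or local mixing of the moves (Mathews and Schmidler, 2024; Lee and Santana-Gijzen, 2024; Le Fay et al., 2026). Polynomial bounds are known for non-degenerate wells (Han et al., 2025), for certain manifolds of minima (Gong et al., 2025), and for a power posterior in a symmetric two-component mixture (Mou et al., 2019). Holzmüller and Bach (2025) show that about $N^{K/m}$ evaluations suffice for a log-density on $[0,1]^K$ whose $C^m$ norm is of order $N$, but without a matching running time. For singular models, the asymptotics of the posterior are well understood (Watanabe, 2009), but we know of no published sampler of almost linear cost for them in general.

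We replace regularity by *definability*. Roughly, the density of one observation must be given by a finite formula. Under two further mild conditions, Theorem 1 shows that one algorithm attains any cost exponent above one, for every fractional posterior and, in the cases listed in the abstract, for the ordinary posterior. Theorem 2 shows that no black box can do so for the ordinary posterior at every true parameter.

Definability of the model does not make the posterior a simple function. The log-likelihood has $N$ terms and may have $N$ surfaces of discontinuity, and its expectation need not be definable. We therefore never approximate the likelihood. It serves only as a crude random test of proximity to the true distribution, and the geometry is learned from the positions of the particles that pass this test.

Several ingredients are familiar. We use iterated importance sampling with a growing mixture (Cappé et al., 2004; Raftery and Bao, 2010), triangular polynomial maps (Parno and Marzouk, 2018), and interpolation through random minimal subsets (Fischler and Bolles, 1981). Local polynomial approximation of definable sets goes back to Yomdin (1987) and Pila and Wilkie (2006). It is known that fractional posteriors concentrate under prior mass conditions alone (Bhattacharya et al., 2019), and our two theorems give this fact a computational counterpart.

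Throughout, $y_1,\dots,y_N\in\mathbb R^{K'}$ are independent with density $p(\cdot|\theta_0)$, where $\theta_0\in\Theta\subset[0,1]^K$. Volume is written $|\cdot|$, and the prior is uniform on $\Theta$, with $|\Theta|>0$. The likelihood is $L_N$, and $R_N(\theta)=L_N(\theta)/L_N(\theta_0)$. For a fixed $\alpha\in(0,1]$, the target is

$$\pi_N=Z_N^{-1}L_N^\alpha\,1_\Theta,\qquad Z_N=\int_\Theta L_N^\alpha .$$

It is the ordinary posterior if $\alpha=1$, and a fractional posterior otherwise.

Section 2 states the assumptions, and Section 3 introduces the proposals. Section 4 gives the algorithm and the two theorems, and Section 5 treats examples. Theorem 1 is proved in the appendix.

## 2 Definable models

### 2.1 O-minimal structures

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^k$, called *definable*, with the following properties. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is. A family $(X_s)$ is definable if $\{(s,x):x\in X_s\}$ is. Any set described from definable sets by finitely many quantifiers over real variables is definable.

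One such structure contains the exponential, the logarithm, the normal distribution function, and all analytic functions restricted to compact boxes (van den Dries et al., 1994; Speissegger, 1999). It therefore contains everything built from these by arithmetic, composition, inversion and case distinctions.

We use the cell decomposition theorem (van den Dries, 1998, Chapters 3 and 7). A definable set splits into finitely many connected definable *cells*, on which given definable functions are $C^r$, for any prescribed $r$. A cell is either null or of the form

$$\{\theta:\ \underline a_j(\theta_{1:j-1})<\theta_j<\overline a_j(\theta_{1:j-1})\ \text{ for all }j\}.$$

Fixing the first coordinates of a cell gives a cell. In particular, the members of a definable family meet lines in a uniformly bounded number of intervals, and have null boundaries.

### 2.2 Conditions on the model

Let $h^2(\theta)=\int\{p(y|\theta)^{1/2}-p(y|\theta_0)^{1/2}\}^2dy$. We assume the following.

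1. The set $\Theta$ and the function $(\theta,y)\mapsto p(y|\theta)$ are definable in some o-minimal structure.
2. For $y\sim p(\cdot|\theta)$, the variable $\log\{1+\|y\|+p(y|\theta)\}$ has finite moments of all orders, both when $\theta=\theta_0$ and when $\theta$ is drawn from the prior.
3. For some $C$ and all small $t>0$, $|\{\theta\in\Theta:h^2(\theta)\le t\}|\ge t^C$.

Since identifiability is not assumed, the uniform prior covers every prior that is the image of a uniform law under a definable map. Normal priors are of this kind. So is any bounded definable density on a bounded set, by passing to the region under its graph. A finitely-valued coordinate of $y$ is included by replacing each value with a unit interval.

## 3 Importance sub-sampling in curved boxes

A *curved box* in $\mathbb R^j$ is a set

$$\{\theta_{1:j}:\ |\theta_i-g_i(\theta_{1:i-1})|\le b_i,\quad i=1,\dots,j\},\tag{1}$$

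where the $g_i$ are polynomials and $g_1$ is constant. Its volume is $\prod 2b_i$, and it can be sampled uniformly one coordinate at a time.

The algorithm keeps a *library* of curved boxes in $\mathbb R^K$. Its proposal $q$ is the average of the uniform densities on these boxes. Subsamples enter through the following operation, where $n\le N$, $W\subset\mathbb R^K$ and $\omega=(\log N)^{-2}$.

**Select$(n,W)$.** Choose uniformly one of the $\lfloor N/n\rfloor$ consecutive disjoint blocks of $n$ observations, and let $L^{\rm bl}$ be its likelihood. Draw $H$ independent particles from $q$, with weights $1_{\Theta\cap W}(L^{\rm bl})^\omega/q$. Return one of them, with probability proportional to its weight.

The small power $\omega$ flattens the random fluctuations of the likelihood. It still eliminates parameters that fit the block very badly.

## 4 The algorithm

There is one tuning constant, $\varepsilon\in(0,1]$. Put $J=\lceil N^\varepsilon\rceil$ and $H=J^2$. A *random width* is a uniform draw from $\{2^{-k}:k\in\mathbb Z,\ 0\le k\le\log^2N\}$.

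**0. Initialization.** The library consists of $[0,1]^K$.

For $n=1,2,4,\dots$, while $n\le N$, perform $J$ *trials*, each made of steps 1 to 3.

**1. Seed.** Obtain $\theta^*$ from Select$(n,\mathbb R^K)$. Draw $m$ uniformly from $\{1,\dots,\lceil\log N\rceil\}$, and set $g_1=\theta^*_1$.

**2. Fit.** For $j=1,\dots,K-1$:

- Draw new random widths $b_1,\dots,b_j$, and let $W_j$ be the box (1).
- Obtain $D_j=\binom{m+j}{j}$ *nodes* by independent calls of Select$(n,W_j\times\mathbb R^{K-j})$.
- Find the polynomial $\hat g$ of degree at most $m$ with $\hat g(\theta_{1:j})=\theta_{j+1}$ at every node.
- Set $g_{j+1}=\hat g-\hat g(\theta^*_{1:j})+\theta^*_{j+1}$.

**3. Store.** Draw new random widths $b_1,\dots,b_K$, and add the resulting box $W_K$ to the library.

**4. Output.** After the last trial, draw $\theta^1,\dots,\theta^H$ from $q$, with weights $w^i=(1_\Theta L_N^\alpha/q)(\theta^i)$. Return

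$$\hat Z=H^{-1}\sum_i w^i,\qquad \hat\mu(f)=\sum_iw^if(\theta^i)\Big/\sum_iw^i .$$

A trial is abandoned if all the weights in a call vanish or an interpolation system is singular. We put $\hat\mu=0$ if $\hat Z=0$.

### 4.1 What does it cost, and how accurate is it?

We charge one unit for an evaluation of $p(y_i|\theta)$, a uniform random number, or an exact real operation, including $\exp$ and $\log$. The error is measured by

$$\Delta_N=E\big(|\hat Z/Z_N-1|\ \big|\ y_{1:N}\big)+\sup_{|f|\le1}E\big(|\hat\mu(f)-E_{\pi_N}f|\ \big|\ y_{1:N}\big).$$

If $\Delta_N\to0$, the law of a resampled output particle approaches $\pi_N$ in total variation. Define also

$$\Gamma(t)=\int\sup_{\theta:\,h^2(\theta)\le t}\{p(y|\theta)^{1/2}-p(y|\theta_0)^{1/2}\}^2dy .$$

**Theorem 1** *The algorithm costs at most $N^{1+3\varepsilon}(\log N)^{O(1)}$, with constants depending only on $K$. Under conditions 1 to 3, as $N\to\infty$,*

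$$\Delta_N\le6\,\pi_N\{R_N>N^{\varepsilon/2}\}+o_P(1).\tag{2}$$

*Moreover, $\Delta_N\to0$ in probability in each of the following cases:*

*(a) $\alpha<1$;*

*(b) $\alpha=1$ and $\theta_0$ is drawn from the prior, the conditions holding for almost every $\theta_0$;*

*(c) $\alpha=1$ and $\sup_\Theta\log R_N=o_P(\log N)$;*

*(d) $\alpha=1$, $\Gamma(2)<\infty$, and $\Gamma(t)\le t^{1-o(1)}$ as $t\to0$.*

The algorithm is told nothing about the structure, the singularities or the rate of concentration.

The cost exponent cannot be brought below one, even for a normal location model with interior $\theta_0$. If half of the observations are never read, their mean displaces $\pi_N$ by an unknown amount comparable to its standard deviation.

### 4.2 Can the restriction at $\alpha=1$ be removed?

The first term in (2) is the posterior mass of parameters that fit the sample polynomially better than the truth. The next result shows that such parameters are an obstacle for every black box.

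**Theorem 2** *For every integer $k\ge1$, there are a semialgebraic model with $K=K'=2$ and a true parameter, satisfying conditions 1 to 3, with the following property. Suppose a randomized algorithm knows the model, but sees the data only through $T=o(N^k)$ adaptively chosen values $p(y_i|\theta)$. Then the law of its output, given the data, is at expected total variation distance at least $1/2-o(1)$ from the ordinary posterior.*

**Proof.** Let $\Theta=[0,1]^2$, $\theta_0=(0,0)$, $y=(u,x)\in(0,1)^2$, and

$$p(y|\theta)=\begin{cases}1,&u\ge\theta_1,\\ u^{-k}\,1\{(x-\theta_2)\bmod1<u^k\},&u<\theta_1.\end{cases}$$

Under every $\theta$, the variable $u$ is uniform and $p\le u^{-k}$. Also $h^2\le2\theta_1$. Hence the three conditions hold.

Let $u'<u''$ be the two smallest values of $u$ in the sample, and let $x'$ be the value paired with $u'$. Put $I=\{\theta_2:(x'-\theta_2)\bmod1<u'^k\}$. The likelihood equals one on $\{\theta_1\le u'\}$, and elsewhere it vanishes unless $\theta_2\in I$. Its integral over $\{u'<\theta_1\le u''\}$ is $u''-u'$. Thus $\pi_N(\theta_2\in I)\ge1-u'/u''$, which has expectation $1/2$.

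Now give the algorithm all the data except $x'$, and fix its random numbers. The set $I$ is a uniformly placed arc of length $u'^k$. Until a query has $\theta_2\in I$, the answers do not depend on $x'$. By a union bound, the probability that some query or the output has $\theta_2\in I$ is at most $(T+1)E(u'^k)\le(T+1)\,k!\,N^{-k}$, which tends to zero. ■

In these models, every fixed $\alpha<1$ allows any cost exponent above one, whereas $\alpha=1$ requires an exponent of at least $k$.

### 4.3 Why do the errors not accumulate?

The final posterior may occupy a polynomially small part of an early one. It is therefore not enough to cover most of the mass at each stage, because the neglected part could contain everything that matters later.

The proof shows that the library repairs itself. Apart from a polynomially small fraction, the relevant parameters at stage $n$ lie in finitely many connected pieces, each of relative volume $n^{-o(1)}$. Each piece must then overlap the region covered at the previous stage. A box fitted at the edge of the covered region extends a little beyond it, and repeated fits recover the whole piece. The uncovered fraction is thus reset at every stage.

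## 5 Examples

### 5.1 Regression models

Take covariates with a bounded definable density on a bounded set, and a uniform prior on a box. Let the response be probit, logit, or normal with known variance. The predictor may be linear, a rectified linear network of fixed architecture, or piecewise linear with a jump at an unknown threshold in one covariate.

Conditions 1 and 2 are immediate, and $h^2(\theta)\le C\|\theta-\theta_0\|$ gives condition 3. Cases (a) and (b) of Theorem 1 therefore apply. The covariate density cancels from the normalized weights and need not be known.

### 5.2 Mixtures

Consider mixtures of $k$ univariate normal densities. The weights range over the simplex, and the means and log standard deviations over fixed compact intervals. The prior is uniform, with or without the constraint that the means be non-decreasing. This is the setting of Chopin (2002), except that the intervals do not depend on the data.

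**Proposition 3** *Conditions 1 to 3 and case (d) of Theorem 1 hold at every $\theta_0$ of this model, including those with zero weights or coinciding components.*

**Proof.** Conditions 1 and 2 are clear. Condition 3 holds because $\Theta$ is convex and $h^2(\theta)\le C\|\theta-\theta_0\|$.

Write $p,p_0$ for the densities at $\theta,\theta_0$. Fix $y$, and parametrize $I=[y,y+(1+|y|)^{-1}]$ affinely by $s\in[0,1]$. On $I$,

$$f=p-p_0=\sum_{i\le2k}c_i\exp(a_is+b_is^2),$$

with $(a_i,b_i)$ in a compact box that does not depend on $y$.

Such functions satisfy a uniform Bernstein inequality, $\sup|f'|\le C\sup|f|$ on $[0,1]$; compare Françoise and Yomdin (1997). To see this, normalize so that $|c_i|\le1$. If the ratio were unbounded, subanalytic curve selection (Hironaka, 1973) would give an analytic arc of parameters, indexed by $\tau\ge0$, along which it tends to infinity as $\tau\downarrow0$. But along such an arc $f=\tau^j\{f^*+O(\tau)\}$ in $C^1[0,1]$, for some $j$ and some $f^*\ne0$. The ratio then has a finite limit, a contradiction.

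It follows that $f(y)^2\le C(1+|y|)\int_If^2$. The function $p+p_0$ varies by a bounded factor on $I$, and $(\sqrt p-\sqrt{p_0})^2$ is within a factor two of $f^2/(p+p_0)$. Using also the normal tails,

$$(\sqrt p-\sqrt{p_0})^2(y)\le C\min\{(1+|y|)h^2(\theta),\ e^{-cy^2}\}.$$

Integration gives $\Gamma(2)<\infty$ and $\Gamma(t)=O\{t\log(1/t)\}$. ■

The ordinary posterior and the marginal likelihood of an overfitted normal mixture can thus be computed at any cost exponent above one.

## 6 Conclusion

A black-box particle method of almost linear cost exists far beyond regular models. Under conditions 1 to 3, multimodality, singular information and discontinuity do not affect the cost exponent. The only obstacle is posterior mass on parameters that overfit. It is absent for fractional posteriors, and on average over the prior.

The result is asymptotic, for a fixed well-specified model in exact real arithmetic. The sample size beyond which it applies depends on the model and on $\theta_0$, and may be extremely large. We make no claim that the algorithm is practical as written.

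## Appendix - Proof of Theorem 1

A quantity is *negligible* if it is smaller than every power of $1/N$, or of $t$ when $t\to0$. The closed cube with centre $x$ and half-side $\rho$ is $Q(x,\rho)$, and distances between points are in the sup norm. Inequalities are asserted for large $N$.

If $R$ is the likelihood ratio of $n$ observations, then $ER\le1$, $ER^{1/2}=(1-h^2/2)^n$ and $E(R^{1/2}-1)^2\le nh^2$. The inequalities of Hölder and Markov give

$$ER^\beta\le e^{-\min(\beta,1-\beta)nh^2}\quad(0<\beta<1),\qquad \mathrm P(R<1/4)\le4nh^2.\tag{3}$$

### Volumes

Volume need not be a definable function of parameters, so we first construct a substitute. Karpinski and Macintyre (1997) give definable approximations with additive error, whereas we need a multiplicative one. Part (iii) below is standard.

**Lemma 4** *Let $X_s\subset\mathbb R^k$ be a definable family of sets of finite volume.*

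*(i) There is a definable function $s\mapsto v(X_s)\le|X_s|$ such that, for all integers $L\ge1$,*

$$|X_s\cap[-2^L,2^L]^k|\le CL^k\{v(X_s)+2^{-L}\}.$$

*(ii) If $X_s\subset[0,1]^k$ and $s$ is real, then $-\log|X_s|/\log s$ has a limit in $[0,\infty]$ as $s\to\infty$.*

*(iii) If $X_s\subset[0,1]^k$ and $\ell\le1$, the $\ell$-neighbourhood of $X_s$ has volume at most $|X_s|+C\ell$.*

**Proof.** (i) Let $X[w]\subset\mathbb R^{k-1}$ be the set of points above which $X$ contains an open interval of length $w$. Define $v(X)=\sup_{w>0}w\,v(X[w])$, starting from $v=1$ for the non-empty subset of $\mathbb R^0$ and $v=0$ for the empty one. This is definable in families, and $v(X)\le|X|$ by Fubini's theorem.

We prove the upper bound by induction on $k$. Within the cube, the measure of a vertical section is at most $C$ times the length of its longest interval. Sections for which this length is below $2^{-kL}$ contribute $O(2^{-L})$. For the others, it lies in $[w,2w)$ for one of $O(L)$ powers of two $w\le2^{L+1}$. By the induction hypothesis with $2L$ in place of $L$, each such class contributes at most

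$$CwL^{k-1}\{v(X[w])+2^{-2L}\}\le C'L^{k-1}\{v(X)+2^{-L}\}.$$

(ii) For each rational $a$, the sign of $v(X_s)-s^{-a}$ is eventually constant. The limit therefore exists for $v(X_s)$. Apply (i) with $L=\lceil\log^2s\rceil$.

(iii) Thicken the set in one coordinate direction at a time. The intermediate sets form definable families, so each step adds $O(\ell)$ on every line in that direction. ■

**Lemma 5** *There are a definable function $0\le U\le h^2$ on $\Theta$ and a number $\lambda\in[0,\infty)$ such that $\{U\le t\}$ and $\{h^2\le t\}$ both have volume $t^{\lambda+o(1)}$. For each $c\in(0,1)$, the set $\{U\le t,\ h^2>t^{1-c}\}$ has negligible volume.*

**Proof.** Let $X_\theta$ be the region under the graph of $\{p(\cdot|\theta)^{1/2}-p(\cdot|\theta_0)^{1/2}\}^2$, and put $U(\theta)=v(X_\theta)$. Let $T_L(\theta)=\mathrm P_\theta\{\|y\|+p(y|\theta)>2^L\}$. The squared difference is at most the larger of the two densities, so

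$$h^2(\theta)\le CL^{K'+1}\{U(\theta)+2^{-L}\}+T_L(\theta)+T_L(\theta_0).$$

Take $L=\lceil t^{-c/(2K'+2)}\rceil$. By condition 2, both $T_L(\theta_0)$ and $|\{T_L>t\}|$ are negligible. This proves the last claim.

By Lemma 4(ii), the volume of $\{U\le t\}$ has an exponent $\lambda$, which is finite by condition 3. Since $U\le h^2$ and $c$ is arbitrary, $\{h^2\le t\}$ has the same exponent. ■

We now choose the constants of the analysis. None of them is used by the algorithm. Below, $C_K$ denotes constants depending only on $K$, and $C_\lambda$ constants depending only on $K$ and $\lambda$. Other constants may depend on anything fixed as $N\to\infty$. The order of choice matters.

- First, $\eta>0$ is so small that $C_K\eta\le\varepsilon/8$ for each of the finitely many $C_K\ge1$ that occur.
- Next, $r=\lceil2(3K+1)(2\lambda+4)/\eta\rceil$ and $m=(2r)^K$.
- Last, $\zeta>0$ is rational and so small that $C_\lambda K(m+1)^K\zeta\le\eta$ for each $C_\lambda$ that occurs, and $(2\lambda+K+2)\zeta\le\eta/2$.

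Put $\kappa=\lambda(1+\zeta)$ and

$$A_n=\{U\le n^{-1-\zeta}\},\qquad A_n^+=\{U\le n^{-1+\zeta}\},\qquad V_n=N^\eta n^{-\kappa}.$$

Then $|A_n|=n^{-\kappa+o(1)}$ and $|A_n^+|=n^{-\kappa+2\lambda\zeta+o(1)}$.

A stage $n$ is *active* if $N^{\eta/(2\lambda+2)}\le n\le N^{1/(1+\zeta)}$. A set is *$n$-covered* if it lies in the union of the library boxes of volume at most $V_n$. The library never has more than $M=1+J(1+\log_2N)$ boxes. Hence $q\ge1/(MV_n)$ on an $n$-covered set, and

$$MV_n/H\le N^{2\eta-\varepsilon}n^{-\kappa}.\tag{4}$$

### The selection step

**Lemma 6** *There is a negligible sequence $\nu_N$ such that, with probability tending to one, the data have the following property. For every active $n$, every possible library, every measurable $W$, and every measurable $n$-covered set $B\subset W\cap A_n$,*

$$\mathrm P\{\mathrm{Select}(n,W)\in B\}\ge c\,\frac{|B|-\nu_N}{|W\cap A_n^+|+MV_n/H}.$$

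**Proof.** For a block with likelihood ratio $R$, let $f=R^\omega1_\Theta$. Call $\theta\in A_n$ *exceptional* if $f(\theta)<1/2$ for more than half of the blocks.

By Lemma 5, $h^2\le n^{-1-\zeta/2}$ on $A_n$ outside a negligible set. There, (3) gives $\mathrm P(f<1/2)\le1/4$. The blocks are independent, and their number is at least a positive power of $N$. By Hoeffding's inequality, the exceptional set has negligible expected volume.

Next, $f\le3\cdot1_{A_n^+}+\tilde f$, where $\tilde f=f1\{f>3\}+f1_{\Theta\setminus A_n^+}$. We have $Ef1\{f>3\}\le3^{1-1/\omega}$, and $Ef\le\exp(-\omega n^\zeta)$ outside $A_n^+$. So $E\int\tilde f$ is negligible.

By Markov's inequality, there is a negligible $\nu_N$ that bounds both the exceptional volume and the block average of $\int\tilde f$, for all active $n$, with probability tending to one. Fix such data.

Select is unchanged if its weights are replaced by $1_Wf/q$. Let $\Sigma$ be the total weight of all particles but the first, so that $E\Sigma\le H(3|W\cap A_n^+|+\nu_N)$. Suppose the first particle is a non-exceptional $\theta\in B$. With probability at least $1/4$, both $f(\theta)\ge1/2$ and $\Sigma\le4E\Sigma$. By symmetry among the particles, the required probability is at least

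$$\frac14\int\frac{d\theta}{\{Hq(\theta)\}^{-1}+8(3|W\cap A_n^+|+\nu_N)},$$

where the integral is over the non-exceptional part of $B$. It remains to use $1/q\le MV_n$ and $\nu_N\le MV_n/H$. ■

Until the final step of the proof, the data are fixed and have this property.

### Charts

Put $\ell=n^{-(K+2)\zeta}$, so that $\ell\ge N^{-\eta/2}$ when $n\le N$.

**Lemma 7** *There are $\delta>0$ and finitely many pairs $(\varphi,G)$, each a definable family indexed by large real $n$, with the following properties.*

*(i) The map $\varphi:(0,1)^K\to A_n$ has the form $\varphi_j(\xi)=a_j(\xi_{1:j-1})+\xi_jd_j(\xi_{1:j-1})$. For some powers $w_j$ of $n$, with product $w$,*

$$n^{-2\lambda-2}\le n^{-\zeta}w_j\le d_j\le w_j\le1,\qquad n^{-\kappa-\zeta}\le w\le n^{-\kappa+K\zeta}.$$

*(ii) The set $G\subset(0,1)^K$ is connected, and $|\varphi(G)|=n^{-\kappa+o(1)}$. The union $F_n$ of the sets $\varphi(G)$ satisfies $|A_n\setminus F_n|\le n^{-\kappa-\delta}$.*

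*(iii) For $\xi^0\in G$, the cube $Q(\xi^0,5\ell)$ lies in $(0,1)^K$. On it, the derivatives of order $k\le r$ of $a_j$, $d_j$ and $1/d_j$ are bounded by $Cn^{2\lambda+2}\ell^{-k}$.*

*(iv) For $\xi$ in that cube and $1\le j<K$, the section of $A_n^+$ above $\varphi_{1:j}(\xi)$ has volume at most $n^{C_\lambda\zeta}\prod_{i>j}w_i$.*

**Proof.** Decompose $\{(n,\theta):\theta\in A_n\}$ into cells, with $n$ as first coordinate. Keep those whose sections are open and non-empty for large $n$.

Let $k_0=\lceil(\kappa+1)/\zeta\rceil$. Classify a width $\overline a_j-\underline a_j$ according to whether it lies in $(n^{-(k+1)\zeta},n^{-k\zeta}]$, for some $0\le k<k_0$, or in $(0,n^{-k_0\zeta}]$. For $j=K,\dots,1$ in turn, decompose the base of each cell further, so that the class of the $j$th width is constant. Discard the null cells and those with a width in the last class. They have volume at most $n^{-\kappa-1}$.

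Parametrize each remaining cell affinely, one coordinate at a time. This gives $\varphi$ and the $w_j$. The map $\varphi$ multiplies volumes by a factor between $n^{-K\zeta}w$ and $w$. Since $n^{-K\zeta}w\le|A_n|$ and $w$ is an exact power of $n$, we get $w\le n^{-\kappa+K\zeta}$. Discarding the cells with $w<n^{-\kappa-\zeta}$ gives (i).

Let $\gamma=\lceil2\lambda+2K+4\rceil\zeta$. In each chart, call $\xi\in[0,1]^K$ *bad* in any of these cases:

- It lies on the boundary of the unit cube.
- It has no neighbourhood on which all $a_j,d_j,1/d_j$ are $C^{r+1}$, with every derivative up to that order of constant sign (possibly zero).
- For some $j<K$, the section $X$ of $A_n^+$ above $\varphi_{1:j}(\xi)$ has $v(X)>n^\gamma\prod_{i>j}w_i$.

The bad sets form a definable family. Points of the first two kinds form a null set. By Markov's inequality, those of the third kind have volume at most $K|A_n^+|n^{K\zeta-\gamma}/w\le\ell$.

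Remove the $6\ell$-neighbourhood of the bad set. By Lemma 4(iii), the image of the removed part has volume $O(\ell w)=O(n^{-\kappa-2\zeta})$. Decompose the remainder into cells $G$, again with $n$ as first coordinate. By Lemma 4(ii), each $|\varphi(G)|$ has an exponent, which is at least $\kappa$. Keep the cells whose exponent equals $\kappa$. Only finitely many families have been discarded, and each has exponent strictly above $\kappa$. This gives (ii).

Property (iv) follows from Lemma 4(i) with $L=\lceil\log^2n\rceil$.

For (iii), note that $|a_j|,d_j\le1$ and $1/d_j\le n^{2\lambda+2}$. If $\partial_i^2f$ has constant sign on a cube, then $\partial_if$ is monotone in direction $i$. Hence $|\partial_if|\le2\sup|f|/\rho$ at distance $\rho$ inside that cube. Apply this successively on cubes shrinking from $Q(\xi^0,6\ell)$, with $\rho=\ell/r$. ■

From now on $n$ is active, $(\varphi,G)$ is one of these pairs, $\xi^0\in G$, and $\sigma=N^{-\eta}$.

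**Lemma 8** *For every $x\in Q(\xi^0,4\ell)$ there are polynomials $P_j$ of degree at most $m$ such that*

$$|P_j\{\varphi_{1:j-1}(\xi)\}-\varphi_j(\xi_{1:j-1},x_j)|\le w_j/N\qquad\text{for }\xi\in Q(x,\sigma).$$

**Proof.** Put $T=N^{2\lambda+4}$ and $\tau=N^{-r\eta/2}\le T^{-3K-1}$. On $Q(x,2\sigma)$, the functions $a_j,d_j,1/d_j$ and their Lipschitz constants are bounded by $T$. Their Taylor polynomials $\tilde a_j,\tilde d_j,\tilde c_j$ of degree $r-1$ at $x$ have errors at most $T\tau$.

The inverse of $\varphi$ is given by $\xi_j=(\theta_j-a_j)/d_j$. Accordingly, define polynomials in $\theta$ by

$$\Xi_j=\{\theta_j-\tilde a_j(\Xi_{1:j-1})\}\,\tilde c_j(\Xi_{1:j-1}),\qquad P_j=\tilde a_j(\Xi_{1:j-1})+x_j\tilde d_j(\Xi_{1:j-1}).$$

Their degrees are at most $(2r)^j$.

Evaluate them at $\theta=\varphi(\xi)$. If $\Xi_{1:j-1}$ is within $e\in[\tau,\sigma]$ of $\xi_{1:j-1}$, then $\Xi_j$ and $P_j$ have errors at most $T^3e$. By induction, all errors are at most $T^{3K}\tau\le1/T$. This is below both $\sigma$ and $w_j/N$. ■

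### One trial

Let $\Lambda_1=N^{2\eta}$, $\Lambda_{j+1}=\Lambda_j^K$ and $s=(8\Lambda_K)^{-K}/4$. Note that $s\ge N^{-C_K\eta}$.

**Lemma 9** *Let $Q=Q(\xi^0,\rho)$, with $\ell\le\rho\le4\ell$, and suppose that $\varphi(Q)$ is $n$-covered. Given a seed $\theta^*=\varphi(x)$ with $x\in Q$, the trial has probability at least $N^{-2\eta}$ of storing a box such that*

$$\varphi\{Q(x,s)\}\subset W_K\subset A_n.$$

**Proof.** Suppose that the trial draws the degree $m$ fixed above. Define the residuals $e_i=\{\theta_i-g_i(\theta_{1:i-1})\}/w_i$, which vanish at the seed. Write $\|e\|_{<i}=\max_{k<i}|e_k|$, with $\|e\|_{<1}=0$.

Call $g_1,\dots,g_j$ *accurate* if the following holds for each $i\le j$. Whenever $\|e\|_{<i}\le1/\Lambda_j$, we have $\theta_{1:i-1}=\varphi_{1:i-1}(\xi)$ for some $\xi\in Q(x,\sigma)$, and

$$f_i:=\frac{\varphi_i(\xi_{1:i-1},x_i)-g_i(\theta_{1:i-1})}{w_i}\quad\text{satisfies}\quad|f_i|\le\Lambda_j\|e\|_{<i}+\frac2N.\tag{5}$$

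This holds for $j=1$, because $f_1=0$. Assume that it holds for $j$.

*The box $W_j$.* Put $\beta_i=(8\Lambda_j)^{-(j+1-i)}$. Suppose that the widths drawn for $W_j$ satisfy $\beta_i/2<b_i/w_i\le\beta_i$. Such values are among the possible random widths. On $W_j$ we have $\|e\|_{<i}\le\beta_i/(8\Lambda_j)$, so (5) gives $|f_i|\le\beta_i/4<b_i/(2w_i)$. Defining $\xi_i$ by $\theta_i=a_i+\xi_id_i$, we have

$$e_i=(d_i/w_i)(\xi_i-x_i)+f_i.$$

This has three consequences:

$$W_j\subset\varphi_{1:j}\{Q(x,\sigma)\},\qquad W_j\supset\varphi_{1:j}\{Q(x,\beta_1/4)\},\qquad|W_j\cap\varphi_{1:j}(Q)|\ge4^{-j}|W_j|.\tag{6}$$

The first holds because $|\xi_i-x_i|\le2\beta_in^\zeta\le\sigma$. The second follows by induction on $i$ from $|e_i|\le\beta_1/4+|f_i|\le b_i/w_i$. For the third, draw a uniform point of $W_j$. Given the earlier coordinates, $\xi_i-x_i$ takes each sign with probability at least $1/4$. If every sign points towards the centre of $Q$, the point lies in $\varphi_{1:j}(Q)$.

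If $j=K$, the two inclusions in (6) are what we want. Suppose then that $j<K$.

*The nodes.* Let $B\subset W_j\cap\varphi_{1:j}(Q)$ have volume at least $4^{-j}|W_j|/2$, and put $Y=|W_j|\prod_{i>j}w_i$. The part of $\varphi(Q)$ above $B$ has volume at least $c(\ell n^{-\zeta})^KY$. By (6) and Lemma 7(iv), the part of $A_n^+$ above $W_j$ has volume at most $n^{C_\lambda\zeta}Y$. Also $Y\ge N^{-C_K\eta}n^{-\kappa}\ge MV_n/H$, by (4). Lemma 6 now shows that

$$\text{a node falls in }\varphi(Q),\text{ above }B,\text{ with probability at least }N^{-C_\lambda\zeta}.\tag{7}$$

The exponent here involves $\zeta$ and not $\eta$, which is why we can afford to repeat (7) for every node.

Use the coordinates $z_i=e_iw_i/b_i$. They map $W_j$ onto $[-1,1]^j$ with constant Jacobian. Polynomials of degree at most $m$ in $\theta_{1:j}$ form a $D_j$-dimensional space of polynomials of degree at most $m^K$ in $z$. Let $\Psi(z)$ be the vector of an orthonormal basis of this space in $L^2([-1,1]^j)$.

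By compactness, there is $c>0$, depending only on $m$ and $K$, such that any polynomial of degree at most $m^K$ and unit norm has modulus below $c$ on at most a fraction $4^{-j}/2$ of the cube. Before each node is drawn, choose a unit vector $a$ orthogonal to the values of $\Psi$ at the previous nodes. Apply (7) to the set $B$ of points of $W_j\cap\varphi_{1:j}(Q)$ at which $|a\cdot\Psi|\ge c$.

With probability at least $N^{-C_\lambda\zeta D_j}$, all the nodes then lie in $\varphi(Q)$, and the interpolation matrix has determinant at least $c^{D_j}$ in modulus. Its entries are bounded, so its inverse is bounded too.

*The fit.* On this event, let $P=(\hat g-P_{j+1})/w_{j+1}$, with $P_{j+1}$ from Lemma 8. At a node $\varphi(\xi)$,

$$|\varphi_{j+1}(\xi)-\varphi_{j+1}(\xi_{1:j},x_{j+1})|\le w_{j+1}.$$

Thus $|P|\le2$ at the nodes. Therefore $P$ has bounded coefficients in the basis $\Psi$, and is $C$-Lipschitz in $z$ on $[-1,1]^j$. The seed has $z=0$, so on $W_j$,

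$$|f_{j+1}|\le|P(z)-P(0)|+2/N\le2C(8\Lambda_j)^j\|e\|_{<j+1}+2/N.$$

Since $j<K$, we have $2C(8\Lambda_j)^j\le\Lambda_{j+1}$, and $W_j$ contains the set $\{\|e\|_{<j+1}\le1/\Lambda_{j+1}\}$. The requirements for $i\le j$ persist because $\Lambda_{j+1}\ge\Lambda_j$. Hence $g_1,\dots,g_{j+1}$ are accurate.

The required degree and widths are drawn with probability $(\log N)^{-O(1)}$. The events concerning the nodes have combined probability at least $N^{-C_\lambda\zeta K(m+1)^K}\ge N^{-\eta}$. ■

### Propagation

**Lemma 10** *With probability tending to one, $F_n$ is $2n$-covered at the end of every active stage $n$.*

**Proof.** We argue by induction on the stages. At the start of stage $n$, the set $F_{n/2}$ is $n$-covered. For the first active stage this holds because $V_n\ge1$ and the library contains the unit cube. The boxes of Lemma 9 have volume at most $|A_n|\le V_{2n}$, so it is enough to cover $F_n$ with such boxes.

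*Entering a piece.* Fix $(\varphi,G)$. Since $\varphi(G)\subset A_{n/2}$, Lemma 7(ii) gives

$$|\varphi(G)\cap F_{n/2}|\ge n^{-\kappa-o(1)}-(n/2)^{-\kappa-\delta}=n^{-\kappa-o(1)}.$$

The set $G\cap\varphi^{-1}(F_{n/2})$ therefore has volume at least $n^{-K\zeta-o(1)}$, which is much larger than $\ell$. These sets form a definable family. By Lemma 4(iii), applied to their boundaries, the set contains a cube $Q(\xi^0,\ell)$. The image of this cube is $n$-covered.

*Growing a cube.* Suppose that $\varphi\{Q(\xi^0,\rho)\}$ is $n$-covered, with $\ell\le\rho\le4\ell$. Partition $Q(\xi^0,\rho)$ into small cubes of side between $s/4$ and $s/2$. To each small cube attach the *task* of obtaining a seed in its image, followed by a successful trial in the sense of Lemma 9.

The image of a small cube has volume at least $N^{-C_K\eta}n^{-\kappa}$, and $|A_n^+|+MV_n/H\le N^\eta n^{-\kappa}$. By Lemmas 6 and 9, each trial accomplishes a given task with conditional probability at least $N^{-C_K\eta}$. When all these tasks are done, the new boxes cover $\varphi\{Q(\xi^0,\rho+s/2)\}$. After $O(1/s)$ such rounds, they cover $\varphi\{Q(\xi^0,4\ell)\}$.

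*Crossing the piece.* Take a maximal $\ell$-separated subset of $G$ containing $\xi^0$. It has $O(\ell^{-K})$ points, and their cubes of half-side $\ell$ cover $G$. As $G$ is connected, the points can be ordered from $\xi^0$ so that each is within $2\ell$ of an earlier one. Its cube of half-side $\ell$ then lies in a cube already grown, and can be grown in turn.

Over all pairs $(\varphi,G)$, we obtain a deterministic list of at most $N^{C_K\eta}$ tasks. Once its predecessors are done, each task has success probability at least $N^{-C_K\eta}$ per trial. Divide the $J$ trials equally among the tasks, in order. By the choice of $\eta$, the probability that stage $n$ fails is at most $N\exp(-N^\eta)$. There are $O(\log N)$ stages. ■

### Proof of Theorem 1

*Cost.* A trial makes $(\log N)^{O(1)}$ calls of Select, and solves linear systems of that size. A call needs $Hn$ likelihood evaluations, and $HM(\log N)^{O(1)}$ operations to sample and evaluate $q$. The stage sizes sum to at most $2N$. The total is $JH(N+M)(\log N)^{O(1)}$, as claimed.

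*Normalizing constants.* Let $\tilde Z=\int_\Theta R_N^\alpha$. For any $c>0$, (3) and Markov's inequality show that $R_N\ge1/4$ on at least half of $\{h^2\le N^{-1-c}\}$, with probability tending to one. Together with Lemma 5, this gives the first of the statements

$$\mathrm P(\tilde Z\ge N^{-\lambda-c})\to1\ \ \text{for all }c>0,\qquad E\int_\Theta R_N^\beta\le N^{-\lambda+o(1)}\ \ \text{for }0<\beta<1.\tag{8}$$

The second follows from (3), on splitting the integral at $h^2=N^{c-1}$ with $c$ arbitrarily small.

*Inequality (2).* Choose $c>0$ with $(\lambda+1)c<\min(\delta/4,\eta)$. Take a stage $n$ with $N^{1-c}/4\le n^{1+\zeta}\le N^{1-c}$. It is active, and $n\ge N^{1/4}$. Let $S=F_n\cap\{R_N\le N^{\varepsilon/2}\}$.

Outside $A_n$ we have $h^2>N^{c-1}$. By (3), the quantity

$$\int_{\Theta\setminus A_n}R_N^\alpha1\{R_N\le N^{\varepsilon/2}\}\le N\int_{\Theta\setminus A_n}R_N^{\alpha/2}$$

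has negligible expectation. Furthermore,

$$E\int_{A_n\setminus F_n}R_N^\alpha\le n^{-\kappa-\delta}\le4^\lambda N^{-\lambda(1-c)-\delta/4}=o(N^{-\lambda-c}).$$

By (8), it follows that $\pi_N(S^c)\le\pi_N\{R_N>N^{\varepsilon/2}\}+o_P(1)$.

Boxes are never removed from the library. On the events of Lemma 10 and (8), the final proposal therefore satisfies

$$\sup_S\frac{\pi_N}q\le N^{\varepsilon/2+\lambda+c}MV_n\le N^{3\varepsilon/2+2\eta+o(1)}=o(H).$$

For $|f|\le1$, splitting $f$ according to $S$ gives

$$E\left\{\Big|\frac1H\sum_i\frac{\pi_Nf}q(\theta^i)-E_{\pi_N}f\Big|\ \middle|\ q,\,y_{1:N}\right\}\le\Big(\frac1H\sup_S\frac{\pi_N}q\Big)^{1/2}+2\pi_N(S^c).$$

For any library the left side is at most $2$, so the failure event of Lemma 10 contributes $o(1)$. The choice $f=1$ bounds the error of $\hat Z/Z_N$. The error of $\hat\mu(f)$ is at most the sum of the displayed errors for $f$ and for $1$. This proves (2).

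It remains to show that $\pi_N\{R_N>N^{\varepsilon/2}\}\to0$ in each case.

*Case (a).* For $\alpha<\beta<1$, this mass is at most $N^{-(\beta-\alpha)\varepsilon/2}\int R_N^\beta/\tilde Z$. It tends to zero by (8).

*Case (b).* For almost every $\theta_0$, (8) gives

$$\pi_N\{R_N<N^{-\varepsilon/2}\}\le N^{-\varepsilon/4}\int R_N^{1/2}\big/\tilde Z\to0$$

in probability. By dominated convergence, the expectation of this mass under the joint law of $(\theta_0,y_{1:N})$ tends to zero. Under that law, $\theta_0$ and a posterior draw $\theta$ are exchangeable, and exchanging them inverts $R_N(\theta)$. Hence $\pi_N\{R_N>N^{\varepsilon/2}\}$ has the same expectation. The remainder in (2) is also $o_P(1)$ under the joint law, by dominated convergence.

*Case (c).* The set $\{R_N>N^{\varepsilon/2}\}$ is empty with probability tending to one.

*Case (d).* Consider the functions $p(\cdot|\theta)^{1/2}-p(\cdot|\theta_0)^{1/2}$ with $h^2(\theta)\le t$, divided by their envelope. Their subgraphs form a definable family in $(t,\theta)$, and hence a Vapnik–Chervonenkis class (Laskowski, 1992). A bounded class of this kind has polynomial $L^2$ covering numbers, uniformly over probability measures (van der Vaart and Wellner, 1996, Theorem 2.6.7). Take the measure with density proportional to the squared envelope. We find that any subset of $\{h^2\le t\}$ can be covered by $C\{1+\Gamma(t)/\rho^2\}^C$ Hellinger balls of radius $\rho$ centred in that subset.

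For a new small $c>0$, cover $\{h^2\le N^{c-1}\}$ with radius $N^{-1/2-(\lambda+2)c}$. This needs $N^{O(c)}\le N^{\varepsilon/4}$ centres. Cover the rest of $\Theta$ with radius $N^{-\lambda-2}$, using $N^{O(1)}$ centres. With probability tending to one, $R_N\le N^{\varepsilon/2}/2$ at all centres. For the first group this follows from $ER_N\le1$, and for the second from (3).

On that event,

$$R_N(\theta)1\{R_N(\theta)>N^{\varepsilon/2}\}\le2|R_N(\theta)-R_N(\bar\theta)|,$$

where $\bar\theta$ is the centre assigned to $\theta$. For a ball of radius $\rho$, the right side has expectation at most $4N^{1/2}\rho$. By Lemma 5, its integral over $\Theta$ has expectation at most

$$4N^{-(\lambda+2)c}N^{-\lambda(1-c)+o(1)}+4N^{-\lambda-1}=N^{-\lambda-2c+o(1)}.$$

Dividing by $\tilde Z\ge N^{-\lambda-c}$ completes the proof. ■
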